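\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\Npr}{N_{\mathrm{price}}}
\newcommand{\Npl}{N_{\mathrm{plan}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{A Sharp Rider--Week Trade-off for\\Budgeted Threshold Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Delivery platforms buy extra work from riders with ladders of thresholds and prizes, and they would like one short pilot to price whatever ladder an operator later requests. We determine how many riders and how many weeks this takes when each rider has a private, persistent, convex effort cost and the distribution of costs is unrestricted. For fixed $J$, estimating the spend and uplift of all $J$-tier ladders to accuracy $\eps$ in $T$ weeks requires
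\[
 \widetilde\Theta\bigl(\eps^{-2}\max\{1,\,(T\sqrt\eps)^{-J}\}\bigr)
\]
riders. The lower bound holds for every $T$, for adaptive offers of any shape and with unlimited no-offer history. It is attained, once $T$ exceeds a polylogarithm, by a pilot that offers only flat rates and single prizes. Rider-weeks are therefore the right unit only for one tier: with three tiers, the number of riders scales as $T^{-3}$. Finding one near-optimal plan within a budget obeys the same law, up to a power of $1/\eps$ that does not depend on $J$. With no limit on the tiers, both tasks have critical length $\eps^{-1/2}$. At that length, up to logarithms, polynomially many riders answer every pay schedule and every budget, while any polynomially shorter pilot needs superpolynomially many. The obstruction is that riders' supply curves cross. When they do not, one week prices every schedule.
\end{abstract}

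\section{Introduction}
Riders on a delivery platform choose how much to work, and the platform influences that choice by posting a ladder: a few completion thresholds, each with a prize. To place the thresholds within a budget, the platform must know how completions respond to ladders it has never offered. Logged weeks without an offer do not show this response, so it has to be measured in an experiment. An experiment consumes riders and calendar weeks. A large platform has many riders and little time, and would like to substitute the first for the second.

\citet{wu2026} build a planning system on this substitution. They reweight no-offer history to match a pilot of one to four weeks, compile tables of spend and uplift, and reuse the result as requests change. On simulated responses with nine offers, four weeks come close to an eighteen-week trial. Their analysis takes the table errors as given, contains a bias term that does not shrink with the pilot, and compares experiment lengths only through upper bounds. The question behind the system is thus left open: how short can a pilot be if it must answer every later request, and how many riders does each saved week cost?

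We answer this question for rational riders with arbitrary convex costs. A rider facing $J$ tiers compares $J$ points of one cost curve, so the response of a population depends on the joint law of those points. Additional riders sharpen what is known about each point. Additional weeks allow many points to be observed on the same rider, and the number of $J$-tuples observed grows as $T^J$. We show that a cost curve has, for this purpose, about $\eps^{-1/2}$ points, and that no design improves on the resulting count.

\paragraph{Contributions.}
(i) Upper and lower bounds, matching up to logarithms, on the riders needed to price all $J$-tier ladders in $T$ weeks (Theorem~\ref{thm:price}).
(ii) A corresponding law for budgeted planning, whose lower bound holds even for one budget announced in advance (Theorem~\ref{thm:plan}).
(iii) The critical length $\eps^{-1/2}$ for arbitrary pay schedules (Theorem~\ref{thm:critical}), reached by a design that measures each rider around a random focus.
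(iv) A complementary one-week guarantee for populations whose supply curves do not cross (Proposition~\ref{prop:ordered}).

\section{Riders, requests and pilots}\label{sec:model}
\paragraph{Riders.}
Fix a paid window and a layer of riders, and scale completions to $[0,1]$. A rider has a usual volume $b\in[0,1]$ and an effort cost $\psi:[b,1]\to[0,1]$ that is convex, strictly increasing and $1$-Lipschitz, with $\psi(b)=0$. The layer is an arbitrary unknown distribution of pairs $(b,\psi)$. A \emph{plan} is a nondecreasing right-continuous function $g:[0,1]\to[0,\infty)$. The rider's response $Y(g)$ is the largest maximizer of $g-\psi$ on $[b,1]$. Spend and uplift per rider are
\[
 c(g)=\E\,g(Y(g)),\qquad v(g)=\E[Y(g)-b].
\]
The class $\cL_J$ consists of the ladders $g(y)=\max_{j\le J}R_j\one\{y\ge\tau_j\}$ with $\tau_j,R_j\in[0,1]$. The class $\cL_\infty$ consists of all plans with values in $[0,1]$, including tiered per-completion rates. Larger payments are never useful: if $g(1)>1$, then $(g-g(1)+1)_+$ draws the same response for less.

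\paragraph{Pilots.}
An $(N,T)$-pilot draws $N$ independent riders and sees their usual volumes. In each of $T$ weeks it offers every rider a plan and observes the response. Offers may differ between riders, may be randomized, and may depend on everything observed so far. A rider keeps the same cost throughout and responds to each week's offer separately.

\paragraph{Pricing requests.}
Spend and uplift jump when a mass of riders is indifferent between two tiers, so we measure table error as the L\'evy distance measures error in a distribution function. Let $Y_\theta(g)$ be the largest maximizer of $g(y)+\theta y-\psi(y)$ on $[b,1]$. Put $c_\theta(g)=\E\,g(Y_\theta(g))$ and $v_\theta(g)=\E[Y_\theta(g)-b]$; both are nondecreasing in $\theta$. A pilot \emph{prices} $\cL_J$ if, for every layer, with probability at least $3/4$ it returns tables such that, for all $g\in\cL_J$,
\begin{equation}\label{eq:price}
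 c_{-\eps}(g)-\eps\le\widehat c(g)\le c_\eps(g)+\eps,\qquad
 v_{-\eps}(g)-\eps\le\widehat v(g)\le v_\eps(g)+\eps .
\end{equation}
Wherever the true tables are Lipschitz in $\theta$, this is ordinary accuracy $O(\eps)$.

\paragraph{Planning requests.}
A \emph{mixture} $\mu$ splits the layer at random among finitely many plans, and $c(\mu),v(\mu)$ are the corresponding averages. Let $V_J(B)$ be the supremum of $v(\mu)$ over mixtures of $\cL_J$ with $c(\mu)\le B$. A pilot \emph{plans} for $\cL_J$ if, for every layer, with probability at least $3/4$ it returns for every $B\ge0$ a mixture $\mu$ of arbitrary plans with
\begin{equation}\label{eq:plan}
 c(\mu)\le B+\eps,\qquad v(\mu)\ge V_J(B)-\eps .
\end{equation}
The floor of a two-sided budget band can then be met with a lump sum, which changes no response. We write $\Npr$ and $\Npl$ for the least numbers of riders that achieve Eqs.~\eqref{eq:price} and~\eqref{eq:plan}, given $\eps$, $J$ and $T$.

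\section{The rider--week trade-off and the critical length}\label{sec:results}
Throughout, $C$ is a sufficiently large absolute constant, $C_J$ depends only on $J$, and
\[
 \ell=\ln(1/\eps),\qquad \Lambda=\frac1{T\sqrt\eps},\qquad \eps\le1/C .
\]

\begin{theorem}[Pricing every ladder]\label{thm:price}
Let $1\le J\le\log_2(1/\eps)-5$.

(i) \emph{Upper bound.} If $T\ge CJ\ell^2$, a pilot that offers only flat rates and single prizes achieves
\[
 \Npr\le CJ\ell\,\eps^{-2}\max\{1,\,C\ell^3\Lambda\}^J .
\]

(ii) \emph{Lower bound.} For every $T\ge1$,
\[
 \Npr\ge C^{-1}\eps^{-2}\max\{1,\,\Lambda/(C\ell)\}^J .
\]
\end{theorem}

One might hope to find a good plan without pricing the bad ones. This saves at most a fixed power of $1/\eps$.

\begin{theorem}[Planning within a budget]\label{thm:plan}
Let $J\ge2$ and $\eps\le1/C_J$.

(i) \emph{Upper bound.} If $T\ge CJ\ell^2$, then
\[
 \Npl\le CJ\ell\,\eps^{-3}\max\{1,\,C\ell^3\Lambda\}^J .
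\]
Each answer mixes at most two plans, each a $J$-tier ladder plus a flat rate of at most $\eps$.

(ii) \emph{Lower bound.} For every $T\ge1$, even if only one known budget must be answered,
\[
 \Npl\ge C_J^{-1}\eps^{-1}(\Lambda/\ell)^{J-1}.
\]
\end{theorem}

\begin{theorem}[Critical length]\label{thm:critical}
Let $J=\infty$.

(i) \emph{Upper bound.} If $T\ge C\ell^3\eps^{-1/2}$, then $\Npr\le C\eps^{-4}$ and $\Npl\le C\eps^{-5}$.

(ii) \emph{Lower bound.} If $T\le\eps^{-1/2+\gamma}$ for a fixed $\gamma>0$, then $\Npr$ and $\Npl$ grow faster than every power of $1/\eps$ as $\eps\to0$.
\end{theorem}

Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds. Table~\ref{tab:law} shows the regimes.

\begin{table}[ht]
\caption{Resources needed for pricing, with $J$ fixed and logarithmic factors omitted.}\label{tab:law}
\centering\small
\begin{tabular}{llll}
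\toprule
Weeks & Riders, $J$ tiers & Rider-weeks, $J$ tiers & Riders, all plans\\
\midrule
bounded & at least $\eps^{-2-J/2}$ & at least $\eps^{-2-J/2}$ & superpolynomial\\
$\eps^{-a}$, $0<a<\frac12$ & $\eps^{-2-J(1/2-a)}$ & $\eps^{-5/2-(J-1)(1/2-a)}$ & superpolynomial\\
$\eps^{-1/2}$ & $\eps^{-2}$ & $\eps^{-5/2}$ & at most $\eps^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why $\eps^{-1/2}$ weeks are enough.}
A convex curve is described to precision $\delta$ by about $\delta^{-1/2}$ chords. The usual way to protect a plan against a cost error $\delta$ loses $\sqrt\delta$ in value, so measuring each rider uniformly would call for $\delta=\eps^2$ and $\eps^{-1}$ weeks. We avoid this loss by assigning each rider a random focus and asking only on which side of the focus the response falls. That question tolerates a cost error of $\eps$ times the distance from the focus, a precision that $\widetilde O(\eps^{-1/2})$ chords provide. Averaging over the focus recovers the mean response. Each chord can be located and measured without the others, so a shorter pilot measures a random subset and reweights the riders whose subset covers the requested thresholds.

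\paragraph{Why riders are a poor substitute.}
Convexity leaves room for about $\eps^{-1/2}$ independent dents of depth $\eps$ in a cost curve. A ladder placed on $J$ of them has an uplift that depends on their parity. A week reveals only $O(\ell)$ bits about a rider, whatever is offered, and so few bits carry little information about most parities. For planning we add two further kinds of rider, arranged so that a plan gains only if it is correlated with the hidden parity.

\section{A short pilot versus a long trial}\label{sec:short}
\paragraph{What a short pilot cannot do.}
Theorem~\ref{thm:price}(ii) is proved with a menu of order $\eps^{-J/2}$ ladders. A trial with one arm per ladder prices that menu with $\widetilde O(\eps^{-2-J/2})$ rider-weeks. Hence no pilot of bounded length beats this trial by more than logarithms in the worst case, whereas a pilot of $T$ weeks, $CJ\ell^2\le T\le\eps^{-1/2}$, saves a factor of about $T^{J-1}$. All riders in our lower bounds have the same usual volume, so neither no-offer history nor layering on it helps. This is consistent with the experiments of \citet{wu2026}, whose offers vary the rewards on prescribed thresholds. It shows that extending their gains to all thresholds needs an assumption about the population.

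\paragraph{When one week is enough.}
Call a layer \emph{ordered} if its riders are indexed by a uniform rank $r\in[0,1]$ and, for each $\rho\in[0,1]$, the response to the flat rate $g(y)=\rho y$ is nondecreasing in $r$. The classical quantile argument \citep{matzkin2003} then joins observations on different riders into single curves (Appendix~\ref{app:ordered}).

\begin{proposition}[Ordered layers]\label{prop:ordered}
On ordered layers, one week of flat rates with $C\ell\eps^{-3}$ riders prices $\cL_\infty$.
\end{proposition}

\paragraph{Scope of the bounds.}
The lower bounds apply to any larger class of riders. They also allow offers to be made one at a time in any order, so the case $T=1$ covers bandit algorithms that meet each rider once. The upper bounds need persistent costs and riders who do not manipulate later offers. They concern payments on completions in one window, and do not cover attendance conditions or transfer between windows. The results are statistical: the planning step enumerates a grid of ladders, and constants are not optimized. We do not determine the pricing rate below $CJ\ell^2$ weeks, or the exact power of $1/\eps$ that multiplies $\Lambda^J$ in planning.

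\section{Related work}
With general heterogeneity, the mean response to a convex budget set reduces to a low-dimensional regression \citep{blomquist2023}; threshold prizes create nonconvex sets. An A/B test can suffice to improve a contract locally \citep{georgiadis2022}, while our guarantees are global. Learning from one response per sampled agent has been studied for posted prices \citep{kleinberg2003,leme2023}, menus \citep{balcan2023} and hidden-action contracts \citep{ho2016,zhu2023}, where \citet{ai2026} find the regret exponent for a fixed number of outcomes. \citet{castiglioni2026} learn a distribution function on a fixed set of coordinates from one-bit feedback at nearly the one-dimensional rate. Here the coordinates are thresholds chosen after the pilot, and the number of responses per agent is a second resource. We know of no earlier bound on that trade-off for multi-tier incentives.

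Several tools are borrowed. Chord approximation of convex curves is classical \citep{rote1992}, as are inverse-probability weights \citep{horvitz1952} and the device of sharing a little profit with the agent to make a plan robust \citep{madarasz2017,dutting2021}. Hidden parities are standard hard instances under communication limits \citep{steinhardt2016,dagan2018}. Lemma~\ref{lem:info} combines the product structure of transcripts \citep{braverman2016} with hypercontractivity as used by \citet{gavinsky2007}. What we add is the random-focus design with separately measurable pieces, and the embedding of parities into pricing and budgeted planning with convex costs.

\section{Conclusion}
For ladders with $J$ tiers, the riders a pilot needs fall as the $J$th power of its length until the length reaches about $\eps^{-1/2}$ weeks. At that length, polynomially many riders answer every schedule and budget. A much shorter pilot that is meant to answer every request must rely on structure in the population, and supply curves that do not cross are one sufficient form of it.

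\appendix
\section{The random-focus pilot: proofs of the upper bounds}\label{app:upper}
\paragraph{Setting.}
Let $\eta=1/\lceil25/\eps\rceil$ and $\delta=\eta^2/32$. Fix a weight $\lambda\in[0,1]$. For one rider and $0\le\theta\le4\eta$ define
\[
 d(y)=\lambda y-(1-\lambda)\psi(y),\qquad \Phi_\theta=g-\psi+\theta d .
\]
The function $d$ is concave and $1$-Lipschitz, and $|d|\le1$. Let $U_\theta(g)$ be the maximum of $\Phi_\theta$ on $[b,1]$ and $Z_\theta(g)$ its largest maximizer. Put $D_\theta(g)=\E\,d(Z_\theta(g))$ and $\bar U(g)=\E\,U_0(g)$. Dividing $\Phi_\theta$ by $1+\theta(1-\lambda)$ shows that
\begin{equation}\label{eq:nudge}
 Z_\theta(g)=Y(g^\theta),\qquad g^\theta(y)=\frac{g(y)+\theta\lambda y}{1+\theta(1-\lambda)} .
\end{equation}
In particular $z_\theta:=Z_\theta(0)$ is the response to a flat rate and is observed in one week. We also use the elementary \emph{comparison principle}: adding a nondecreasing function to an objective cannot lower its largest maximizer.

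\subsection{Measuring one rider}
\begin{lemma}[Pieces around a focus]\label{lem:pieces}
There is an integer $M=O(\ell\eta^{-1/2})$, depending only on $\eta$, with the following property. For every rider and focus $t\in[-1,1]$, the grid $\delta\mathbb Z\cap[b,1]$ has a partition into $M$ numbered pieces, some possibly empty, and carries a function $\widehat\psi$ with
\begin{equation}\label{eq:sketch}
 |\widehat\psi(y)-\psi(y)|\le\tfrac\eta8\bigl(|d(y)-t|+\eta\bigr).
\end{equation}
Given the number of a piece, a deterministic sequence of $O(\ell^2)$ adaptive flat rates and single prizes reveals the piece and $\widehat\psi$ on it.
\end{lemma}
\begin{proof}
\emph{Step 1: two tests.} Let $\psi'$ be the left derivative, with $\psi'(b)=0$. For $y>b$, the rider reaches $y$ under a flat rate $\rho\ge0$ exactly when $\psi'(y)\le\rho$. The rider reaches $y$ under a single prize $R\ge0$ at $y$ exactly when $\psi(y)\le R$. So for any real $x$, at most one week decides whether $\psi'(y)\le x$, and likewise whether $t-d(y)\le x$.

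\emph{Step 2: a monotone index.} Let $s=\sqrt\eta/4$. Cut the line at $0$ and at $\pm\delta(1+s)^i$, $i\ge0$, into cells that are open on the left and closed on the right. The cell containing $x$ has length at most $s|x|+\delta$. Number the $M_0=O(\ell/s)$ cells that meet $[-2,2]$ from $1$ in increasing order, and let $\kappa(x)$ be the number of the cell of $x$.

Put $\rho_*=\lambda/(1-\lambda)$ if $\lambda\le\frac12$, and $\rho_*=1$ otherwise. In both cases
\begin{equation}\label{eq:slope}
 |\rho-\rho_*|\le2\,|\lambda-(1-\lambda)\rho|\qquad(0\le\rho\le1).
\end{equation}
The function $d$ is nondecreasing on the initial interval $\{\psi'\le\rho_*\}$ and decreasing on its complement. Define
\[
 \iota(y)=\begin{cases}
 \kappa(\psi'(y)-\rho_*)-\kappa(t-d(y)),&\psi'(y)\le\rho_*,\\
 \kappa(\psi'(y)-\rho_*)+\kappa(t-d(y)),&\psi'(y)>\rho_*.
 \end{cases}
\]
On each of the two intervals both signed summands are nondecreasing, and $\iota$ rises strictly from the first interval to the second. Thus $\iota$ is nondecreasing, with values among the $M=3M_0$ integers of $(-M_0,2M_0]$. Points with equal index lie in the same interval and share both cells. The pieces are the level sets of $\iota$ on the grid. By Step~1, $O(\ell)$ weeks evaluate $\iota$ at a point. Binary search therefore finds the endpoints $p\le p'$ of a given piece, or shows that it is empty, in $O(\ell^2)$ weeks.

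\emph{Step 3: the chord.} Let $\Delta=\psi'(p')-\psi'(p)$. On $[p,p']$ the cost differs from its chord by at most $\Delta(p'-p)$. By Eq.~\eqref{eq:slope}, for almost every $x\in[p,p']$,
\[
 \Delta\le s|\psi'(x)-\rho_*|+\delta\le2s|d'(x)|+\delta .
\]
Since $d$ is monotone on $[p,p']$, integration gives, for every $y$ in the piece,
\[
 \Delta(p'-p)\le2s|d(p')-d(p)|+\delta\le2s\bigl(s|d(y)-t|+\delta\bigr)+\delta\le\tfrac\eta8|d(y)-t|+2\delta .
\]
Find $\psi(p)$ and $\psi(p')$ within $\delta$ by bisection on a single prize, and let $\widehat\psi$ interpolate linearly. As $3\delta\le\eta^2/8$, Eq.~\eqref{eq:sketch} follows.
\end{proof}

A \emph{grid ladder} has all thresholds and prizes in $\delta\mathbb Z\cap[0,1]$. For such a ladder $g$, let $K$ consist of $z_\eta$, $z_{3\eta}$ and the thresholds in $[b,1]$. At $z_\eta$ and $z_{3\eta}$ take $\widehat\psi$ to be a bisection estimate of precision $\delta$, so that Eq.~\eqref{eq:sketch} holds on all of $K$. Put
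\[
 \widehat d=\lambda y-(1-\lambda)\widehat\psi,\qquad \widehat\Phi=g-\widehat\psi+2\eta\widehat d,
\]
and let $\widehat Z$ be the largest maximizer of $\widehat\Phi$ on $K$. The rider's two scores are
\[
 X=2\cdot\one\{\widehat d(\widehat Z)>t\}-1,\qquad X'=\widehat\Phi(\widehat Z).
\]

\begin{lemma}[Scores]\label{lem:scores}
For every rider and grid ladder, $|X'-U_0(g)|\le3\eta$. If $t$ is uniform on $[-1,1]$, then
\[
 d(Z_\eta(g))-\eta\le\E_tX\le d(Z_{3\eta}(g))+\eta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the candidates.} The concave function $\theta d-\psi$ is nondecreasing up to $z_\theta$ and strictly decreasing after it. A point below $z_\theta$ is therefore no better than $z_\theta$ for $\Phi_\theta$. A point above $z_\theta$ that is not a threshold is worse than a slightly smaller point. Hence $Z_\eta,Z_{3\eta}\in K$. On $K$,
\begin{equation}\label{eq:phi}
 |\widehat\Phi-\Phi_{2\eta}|\le2|\widehat\psi-\psi|\le\tfrac\eta4\bigl(|d-t|+\eta\bigr)\le\eta .
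\end{equation}
So $X'\le U_{2\eta}+\eta\le U_0+3\eta$, and $X'\ge\widehat\Phi(Z_\eta)\ge U_\eta-2\eta\ge U_0-3\eta$.

\emph{Step 2: the side of the focus.} Write $x=d(\widehat Z)-t$ and $x_1=d(Z_\eta)-t$. Add the inequalities $\Phi_\eta(Z_\eta)\ge\Phi_\eta(\widehat Z)$ and $\widehat\Phi(\widehat Z)\ge\widehat\Phi(Z_\eta)$, apply Eq.~\eqref{eq:phi}, and divide by $\eta$:
\[
 x_1-x\le\tfrac14\bigl(|x|+|x_1|+2\eta\bigr).
\]
If $x_1\ge\eta$, then $x+|x|/4\ge\eta/4$, so $x\ge\eta/5$. Eq.~\eqref{eq:sketch} then gives $\widehat d(\widehat Z)-t\ge x-\frac\eta8(x+\eta)>0$. In the same way, $x_3=d(Z_{3\eta})-t$ satisfies $x-x_3\le\frac14(|x|+|x_3|+2\eta)$, and $x_3\le-\eta$ forces $\widehat d(\widehat Z)<t$. Thus
\[
 \one\{t\le d(Z_\eta)-\eta\}\le\one\{\widehat d(\widehat Z)>t\}\le\one\{t<d(Z_{3\eta})+\eta\}.
\]

\emph{Step 3: averaging.} The mean of $2\cdot\one\{t\le a\}-1$ is $a$ clipped to $[-1,1]$. Since $|d|\le1$, the claim follows.
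\end{proof}

\subsection{Estimates for all ladders at once}
For $g\in\cL_J$ let $\bar g(y)=\lfloor g(\lfloor y\rfloor_\delta)\rfloor_\delta$, where $\lfloor\cdot\rfloor_\delta$ rounds down to $\delta\mathbb Z$. This is a grid ladder with at most $J$ tiers. Let $L$ be the logarithm of the number of such ladders. Then $L=O(J\ell)$. For $J=\infty$ there are at most $4^{1/\delta+1}$ monotone maps of the grid to itself, so $L=O(\eps^{-2})$.

\begin{lemma}[Uniform estimates]\label{lem:uniform}
Let $J\le q<M$ and $W=(eM/q)^J$, or let $q=M$ and $W=1$. A pilot with $O(q\ell^2)$ weeks and $O(W\eta^{-2}(L+\ell))$ riders returns estimates, depending on $g$ only through $\bar g$, such that with probability at least $1-\eta/20$, for all $g\in\cL_J$,
\[
 D_0(g)-3\eta\le\widehat D(g)\le D_{4\eta}(g)+3\eta,\qquad|\widehat U(g)-\bar U(g)|\le5\eta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the pilot.} For each rider draw, independently, a uniform focus and a uniform set of $q$ of the $M$ piece numbers. Measure those pieces, together with $z_\eta$, $z_{3\eta}$ and their costs.

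\emph{Step 2: weights.} Fix a grid ladder, and suppose its thresholds in $[b,1]$ lie in $r\le J$ distinct pieces of a given rider. If all of these pieces were measured, the pilot knows $r$, $X$ and $X'$, and gives the rider weight $\binom Mr/\binom qr$. Otherwise the weight is zero. Given the rider and the focus, the scores are fixed and the weight has mean one. The weight is at most $W$, and $|X|,|X'|\le2$. The weighted scores are thus unbiased for $\E X$ and $\E X'$, bounded by $2W$, and of variance at most $4W$. Let $\widehat D$ and $\widehat U$ be their sample means. By Bernstein's inequality and a union bound, with the stated probability both are within $\eta$ of their expectations for all grid ladders with at most $J$ tiers. Lemma~\ref{lem:scores} gives
\[
 D_\eta(\bar g)-2\eta\le\widehat D(\bar g)\le D_{3\eta}(\bar g)+2\eta,\qquad|\widehat U(\bar g)-\bar U(\bar g)|\le4\eta .
\]

\emph{Step 3: rounding.} We have $\bar g\le g$, and $\bar g\ge g(y)-\delta$ at the first grid point at or above $y$. As $\theta d-\psi$ is $2$-Lipschitz, $0\le U_\theta(g)-U_\theta(\bar g)\le3\delta$. For any plan, optimality gives
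\[
 \eta\,d(Z_\theta)\le U_{\theta+\eta}-U_\theta\le\eta\,d(Z_{\theta+\eta}).
\]
The middle terms for $g$ and $\bar g$ differ by at most $3\delta\le\eta^2$. Hence $D_0(g)\le D_\eta(\bar g)+\eta$ and $D_{3\eta}(\bar g)\le D_{4\eta}(g)+\eta$. Using the estimates of $\bar g$ for $g$ completes the proof.
\end{proof}

Take $q\le M$ as large as $T-1$ weeks allow. If $T\ge CJ\ell^2$, the lemma applies with $W\le\max\{1,C\ell^3\Lambda\}^J$. If $T\ge C\ell^3\eps^{-1/2}$, it applies with $q=M$, also for $J=\infty$. We now show that pricing needs two cohorts of this size, and planning needs $O(1/\eps)$ cohorts and one more week. This gives part~(i) of all three theorems.

\subsection{Pricing}
\emph{Step 1: uplift.} Use $\lambda=1$. Then $d(y)=y$ and $D_\theta=v_\theta+\E b$. With probability at least $7/8$ the cohort's mean usual volume is within $\eta$ of $\E b$. Subtracting it from $\widehat D$ gives $v_0-4\eta\le\widehat v\le v_{4\eta}+4\eta$.

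\emph{Step 2: spend.} Use $\lambda=0$, so that $d=-\psi$, and put $\widehat c=\widehat U-\widehat D$. Since $\bar U-D_0=c_0$, we have $\widehat c\le c_0+8\eta$. The objective $\Phi_\theta$ is $g-\psi-\theta y$ plus the nondecreasing function $\theta(y-\psi)$. So $Z_\theta\ge Y_{-\theta}$, and
\[
 \bar U-D_\theta=\bar U+\E\psi(Z_\theta)\ge\E\bigl[g(Y_{-\theta})-\psi(Y_{-\theta})\bigr]+\E\psi(Y_{-\theta})=c_{-\theta}.
\]
Thus $\widehat c\ge c_{-4\eta}-8\eta$, and Eq.~\eqref{eq:price} holds. \qed

\subsection{Planning}
\emph{Step 1: one candidate per weight.} For every plan,
\[
 \Pi_\lambda(g):=\lambda\E Y(g)-(1-\lambda)c(g)=D_0(g)-(1-\lambda)\bar U(g).
\]
Run one cohort for each $\lambda\in\eta\mathbb Z\cap[0,1]$; all succeed with probability at least $7/8$. Let $\widehat g$ maximize $\widehat\Pi=\widehat D-(1-\lambda)\widehat U$, which takes finitely many values on $\cL_J$. The candidate is $g_\lambda=\widehat g^{\,4\eta}$. By Eq.~\eqref{eq:nudge}, $D_0(g_\lambda)=D_{4\eta}(\widehat g)$. Since $g_\lambda\le\widehat g+4\eta$, also $\bar U(g_\lambda)\le\bar U(\widehat g)+4\eta$. So for every $g\in\cL_J$,
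\[
 \Pi_\lambda(g_\lambda)\ge\widehat\Pi(\widehat g)-12\eta\ge\widehat\Pi(g)-12\eta\ge\Pi_\lambda(g)-20\eta .
\]

\emph{Step 2: mixing.} All these plans pay at most $2$, so $\Pi_\lambda$ is $3$-Lipschitz in $\lambda$. Let $\mu$ be any mixture of $\cL_J$. For every $\lambda\in[0,1]$, the candidate $g'$ of the nearest grid weight satisfies
\[
 \lambda\bigl(v(g')-v(\mu)\bigr)+(1-\lambda)\bigl(c(\mu)-c(g')\bigr)\ge-23\eta .
\]
By the minimax theorem, one mixture $\nu$ of candidates satisfies this for all $\lambda$. That is, $v(\nu)\ge v(\mu)-23\eta$ and $c(\nu)\le c(\mu)+23\eta$.

\emph{Step 3: the last week.} Offer each candidate to $O(\ell\eta^{-2})$ riders not used so far. With probability at least $7/8$, all its sample spends and uplifts are accurate to $\eta$, simultaneously for all candidates. Given $B$, maximize estimated uplift over mixtures of candidates with estimated spend at most $B+24\eta$. By Step~2, applied to the mixtures $\mu$ with $c(\mu)\le B$, this linear program is feasible and has value at least $V_J(B)-24\eta$. A basic optimal solution mixes at most two candidates. Its true spend is at most $B+25\eta$ and its true uplift is at least $V_J(B)-25\eta$. \qed

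\section{Hidden parities: proofs of the lower bounds}\label{app:lower}
\paragraph{Setting.}
All riders have $b=0$. Fix an integer $m\ge1$ and a width $0<w\le\frac14$, and put
\[
 \omega=\frac w{m+1},\qquad y_j=\tfrac14+j\omega\quad(0\le j\le m+1),\qquad h=\frac w{4(m+1)(m+2)} .
\]
Let $I=[y_0,y_{m+1}]$. The base cost $\psi_0$ is piecewise linear. It starts at $0$ with slope $\frac14$, and its slope rises by $1/(2(m+2))$ at each of the $m+2$ knots $y_j$, ending at $\frac34$. For $u\in\{0,1\}^m$, let $\varphi_u$ equal $u_j$ at $y_j$ for $1\le j\le m$, vanish outside the interior of $I$, and be linear between knots. A rider has a class $\sigma\in\{0,+1,-1\}$ and bits $u$, with cost
\[
 \psi_{0,u}=\psi_0,\qquad\psi_{+,u}=\psi_0-h\varphi_u,\qquad\psi_{-,u}=\psi_{+,u}+h\min\{1,4y\}.
\]
The perturbations change the slope increment at any knot by at most $2h/\omega=1/(2(m+2))$; at $y_0$ this uses $4\le1/\omega$. All these costs are therefore convex, with slopes in $[\frac14,\frac34]$.

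Fix a law of $\sigma$ with $\Pr(\sigma\ne0)=\alpha$, a bias $0<\beta\le\frac12$ and an integer $1\le k\le m$. In layer $P_0$ the bits are uniform and independent of $\sigma$. For $S\subseteq\{1,\dots,m\}$ with $|S|=k$, let $\chi_S(u)=(-1)^{\sum_{j\in S}u_j}$. In layer $P_S$ the bits have, given $\sigma$, density $1+\beta\sigma\chi_S$ with respect to the uniform measure $\pi$. Let $\mathsf P_0,\mathsf P_S$ be the resulting laws of a pilot's record of coins, offers and responses.

\begin{lemma}[What $T$ weeks reveal]\label{lem:info}
For any procedure that makes at most $T$ offers to each of $N$ riders, in any adaptive order,
\[
 \binom mk^{-1}\sum_{|S|=k}\mathrm{KL}(\mathsf P_0\Vert\mathsf P_S)\le N\alpha\beta^2\min\Bigl\{1,\ \frac{2e\,(k+T\ln(4m+12))}m\Bigr\}^k .
\]
\end{lemma}
\begin{proof}
Add the classes of all riders to the record, which cannot lower the divergence. Condition on the classes and the coins, whose law is the same in all layers. The procedure is now deterministic.

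\emph{Step 1: few possible responses.} The knots cut $[0,1]$ into $m+3$ closed intervals. On each, the cost depends on at most two bits. The response to an offer is the largest maximizer on one of these intervals, so it takes at most $4m+12$ values as $u$ varies.

\emph{Step 2: the likelihood ratio.} A record occurs exactly when each rider $i$ has bits in the set $A_i\subseteq\{0,1\}^m$ that gives the recorded responses to that rider's recorded offers. Let $a_{i,S}$ be the mean of $\chi_S$ on $A_i$. The likelihood ratio of the record is $\prod_i(1+\beta\sigma_ia_{i,S})$. Under $\mathsf P_0$, $a_{i,S}$ is the conditional mean of rider $i$'s parity, so $\E_0a_{i,S}=0$. As $-\ln(1+x)\le-x+x^2$ for $x\ge-\frac12$,
\[
 \mathrm{KL}(\mathsf P_0\Vert\mathsf P_S)\le\beta^2\sum_i\sigma_i^2\,\E_0a_{i,S}^2 .
\]

\emph{Step 3: the sets are large.} Fix the bits of all riders but $i$. By Step~1 at most $Q=(4m+12)^T$ records remain possible, and by Step~2 their sets $A_i$ partition the cube. Hence $\E_0[1/\pi(A_i)]\le Q$.

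\emph{Step 4: hypercontractivity.} A polynomial $f$ of degree $k$ on the uniform cube satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ \citep[Theorem~9.21]{odonnell2014}. Take $f=\sum_{|S|=k}a_{i,S}\chi_S$. By H\"older's inequality,
\[
 \|f\|_2^2=\frac{\E_\pi[f\one_{A_i}]}{\pi(A_i)}\le\pi(A_i)^{-1/p}\,p^{k/2}\|f\|_2 .
\]
So $\sum_Sa_{i,S}^2\le p^k\pi(A_i)^{-2/p}$, whose mean is at most $p^kQ^{2/p}$ by Jensen's inequality. Choose $p=2+(2/k)\ln Q$, so that $Q^{2/p}\le e^k$. Dividing by $\binom mk\ge(m/k)^k$ bounds the average of $\E_0a_{i,S}^2$ by $(2e(k+\ln Q)/m)^k$. This average is also at most $1$. Taking the expectation over the classes gives the factor $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(ii)}
\emph{Step 1: the instance.} Take $\sigma\equiv+1$, $k=J$, $w=\frac14$, $m=\lfloor1/(16\sqrt\eps)\rfloor$ and $\beta=2^{J+4}\eps\le\frac12$. Then $m\ge J$ because $\eps$ is small, and $h\ge1/(96m^2)>2\eps$. Let $g_S\in\cL_J$ pay $\psi_0(y_j)-h+hy_j/2$ at threshold $y_j$ for each $j\in S$.

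\emph{Step 2: responses.} For $|\theta|\le\eps$, the maximizer $Y_\theta(g_S)$ is $0$ or a threshold, because marginal costs exceed $\eps$. The objective is $0$ at $0$ and
\[
 h(u_j-1)+(h/2+\theta)y_j
\]
at $y_j$. This is negative if $u_j=0$, and positive and increasing in $j$ if $u_j=1$. So, for all such $\theta$, the response $Y$ is the highest $y_j$ with $j\in S$ and $u_j=1$, or $0$ if there is none.

\emph{Step 3: the gap.} Flipping the lowest bit of $S$ changes $Y$ only when the other bits of $S$ vanish. Hence $|\E_\pi[Y\chi_S]|=2^{-J}\min_{j\in S}y_j\ge2^{-J-2}$. The uplifts of $g_S$ in $P_0$ and $P_S$ thus differ by at least $4\eps$, and neither depends on $\theta\in[-\eps,\eps]$.

\emph{Step 4: conclusion.} For a pilot that prices $\cL_J$, the event that $\widehat v(g_S)$ is within $\eps$ of the uplift in $P_0$ has probability at least $\frac34$ under $\mathsf P_0$ and at most $\frac14$ under $\mathsf P_S$. Pinsker's inequality gives $\mathrm{KL}(\mathsf P_0\Vert\mathsf P_S)\ge\frac12$ for every $S$. Since $J+T\ln(4m+12)=O(T\ell)$, Lemma~\ref{lem:info} yields $N\ge C^{-1}\eps^{-2}(\Lambda/(C\ell))^J$. The same argument with one tier and the first term of the minimum yields $N\ge C^{-1}\eps^{-2}$. \qed

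\subsection{Proof of Theorem~\ref{thm:plan}(ii)}
\emph{Step 1: the instance.} Take $k=J-1$, $w=2^{-k-6}$ and $\beta=\frac12$. Let $m$ be the largest integer with $hw\ge2\eps$. Then $m$ is of order $\eps^{-1/2}$ and $h$ is of order $\eps$, with constants depending on $J$. Put $\alpha=h$, and give each of the classes $\pm1$ probability $\alpha/2$.

Call $Y-g(Y)$ a rider's \emph{net yield}, and let $n(g)=v(g)-c(g)$ be its mean in $P_S$. The function $f(y)=y-\psi_0(y)$ is increasing. Since $\psi_0$ has mean slope $\frac12$ on $I$,
\[
 f(y_0)=\tfrac3{16},\qquad f(y_{m+1})=\tfrac3{16}+\tfrac w2,\qquad F:=f(1)=\tfrac38+\tfrac w4 .
\]
In particular $|f-F/2|\le w/2$ on $I$. Put $n_0=(1-\alpha/2)F$.

\emph{Step 2: a good ladder.} Let $g_S\in\cL_J$ pay $\psi_0(y_j)$ at $y_j$ for $j\in S$, and $\psi_0(1)$ at $1$. Class $0$ chooses $1$. If some $j\in S$ has $u_j=1$, both classes $\pm1$ choose the highest such $y_j$. Otherwise class $+1$ chooses $1$ and class $-1$ chooses $0$; this has probability $2^{-k}(1+\sigma/2)$ in class $\sigma$. The net yield is $f(Y)$ in every case, so
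\begin{equation}\label{eq:good}
 n(g_S)\ge n_0+\alpha\bigl(2^{-k}F/4-w/2\bigr).
\end{equation}
The probabilities of ending at $0$, in $I$ and at $1$ do not depend on $S$, and prizes in $I$ differ by at most $w/2$. So the spends of $g_S$ in $P_S$ differ across $S$ by at most $\alpha w/2$. Let the budget $B$ be the largest of them.

\emph{Step 3: an arbitrary plan.} For a plan $g$ let $r=\max(g-\psi_0)\ge0$. Define $H_g:\{0,1\}^m\to\{0,1\}$ by
\[
 H_g(u)=\one\bigl\{r<h\ \text{ and }\ \textstyle\max_I(g-\psi_{-,u})\ge0\bigr\}.
\]
This function does not depend on $S$. With $\widehat H_g(S)=\E_\pi[H_g\chi_S]$, we claim that
\begin{equation}\label{eq:any}
 n(g)\le n_0+\alpha\bigl(w-\tfrac F4\widehat H_g(S)\bigr).
\end{equation}
Class $0$ has utility $r$, so its net yield is at most $F-r$. Every rider has nonnegative utility, so net yield is at most $Y-\psi_{\sigma,u}(Y)$. This is at most $F$ always, and at most $F/2+w$ if $Y\in I$. If $r\ge h$, then $H_g=0$ and $n(g)\le F-(1-\alpha)h\le n_0$, as claimed.

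Now let $r<h$. A rider of class $+1$ with $H_g(u)=1$ can earn utility at least $h$ in $I$ and at most $r$ elsewhere, and so ends in $I$. The net yield of class $+1$ is therefore at most
\[
 F-\tfrac F2H_g(u)+w .
\]
A rider of class $-1$ never ends above $I$, where utility is at most $r-h<0$. Ending in $I$ implies $H_g(u)=1$. Ending below $I$ requires $r-4hY\ge0$, and then the net yield is at most $Y\le r/(4h)$. The net yield of class $-1$ is therefore at most
\[
 \tfrac F2H_g(u)+w+\tfrac r{4h}.
\]
In class $\sigma$ the mean of $H_g$ is $\E_\pi H_g+\frac\sigma2\widehat H_g(S)$. Adding the three classes and using $\alpha=h$ gives
\[
 n(g)\le n_0+\alpha\bigl(w-\tfrac F4\widehat H_g(S)\bigr)+\tfrac r8-(1-\alpha)r,
\]
which implies Eq.~\eqref{eq:any}. By linearity it also holds for a mixture $\mu$, with $H_\mu$ the average of the functions $H_g$.

\emph{Step 4: a good answer reveals $S$.} Suppose $\mu$ satisfies Eq.~\eqref{eq:plan} in $P_S$ at budget $B$. Since $V_J(B)\ge v(g_S)$ and $2\eps\le\alpha w$, Step~2 gives
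\[
 n(\mu)\ge v(g_S)-B-2\eps\ge n_0+\alpha\bigl(2^{-k}F/4-2w\bigr).
\]
With Eq.~\eqref{eq:any} and $F\ge\frac38$, this forces
\begin{equation}\label{eq:reveal}
 -\widehat H_\mu(S)\ge2^{-k}-32w=2^{-k-1}.
\end{equation}

\emph{Step 5: conclusion.} The pilot's answer satisfies Eq.~\eqref{eq:reveal} with probability at least $\frac34$ under $\mathsf P_S$. As $0\le H_\mu\le1$, Parseval's identity shows that one mixture satisfies it for at most $4^{k+1}$ sets $S$. Its probability under $\mathsf P_0$, averaged over $S$, is thus at most $4^{k+1}/\binom mk\le\frac14$ for $\eps\le1/C_J$. The average total variation distance is at least $\frac12$. By Pinsker's and Jensen's inequalities the average divergence is at least $\frac12$. Lemma~\ref{lem:info} gives $N\ge C_J^{-1}\eps^{-1}(\Lambda/\ell)^{J-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:critical}(ii)}
A pilot that prices or plans for $\cL_\infty$ does so for every $\cL_J$. If $T\le\eps^{-1/2+\gamma}$, then $\Lambda/(C\ell)\ge\eps^{-\gamma/2}$ for small $\eps$. For each fixed $J\ge2$, the two lower bounds then give $N\ge\eps^{-\gamma(J-1)/2}$ for all sufficiently small $\eps$. Since $J$ is arbitrary, the claim follows. \qed

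\section{Ordered layers: proof of Proposition~\ref{prop:ordered}}\label{app:ordered}
\emph{Step 1: the pilot.} Let $\eta=1/\lceil3/\eps\rceil$, and let $s_r(\rho)$ be the response of rank $r$ to the flat rate $\rho$. Offer each rate $k\eta$, $0\le k\le1/\eta$, to $n=O(\ell\eta^{-2})$ riders. The empirical distribution function of the ranks in one arm is uniformly within $\eta$ of the true one, except with probability $2e^{-2n\eta^2}$ \citep{massart1990}. So with probability at least $\frac34$, the mean usual volume is estimated within $\eta$, and the empirical $r$-quantile $Q_r(k)$ of the responses in arm $k$ satisfies
\[
 s_{r-\eta}(k\eta)\le Q_r(k)\le s_{r+\eta}(k\eta)\qquad\text{for all $k$ and all }r\in[\eta,1-\eta].
\]

\emph{Step 2: synthetic riders.} Extend each cost $\psi_r$ by zero on $[0,b_r]$, which changes no response to a plan. Its left derivative is $\psi_r'(y)=\min\{\rho\ge0:s_r(\rho)\ge y\}$. Define a synthetic cost by $\widehat\psi_r(0)=0$ and $\widehat\psi_r'(y)=\eta\min\{k:Q_r(k)\ge y\}$. The minimum exists because every rider chooses $1$ at rate $1$. By Step~1,
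\[
 \psi_{r+\eta}'(y)\le\widehat\psi_r'(y)\le\eta\bigl\lceil\psi_{r-\eta}'(y)/\eta\bigr\rceil\le\psi_{r-\eta}'(y)+\eta\one\{y>b_{r-\eta}\}.
\]

\emph{Step 3: the tables.} For a true rider, $Y_{-\eta}(g)$ is the largest maximizer on $[0,1]$ of $g-\psi-\eta(y-b)_+$. By the comparison principle, for every plan $g$, the response of synthetic rider $r$ lies between $Y_{-\eta}(g)$ of rank $r-\eta$ and $Y_0(g)$ of rank $r+\eta$. Integrate this response and its payment over $r\in[\eta,1-\eta]$, and subtract the estimated usual volume from the first integral. The omitted ranks have mass $2\eta$, so for all $g\in\cL_\infty$,
\[
 v_{-\eta}(g)-3\eta\le\widehat v(g)\le v_0(g)+\eta,\qquad c_{-\eta}(g)-2\eta\le\widehat c(g)\le c_0(g).
\]
These bounds imply Eq.~\eqref{eq:price}. \qed

\end{document}
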